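\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\med}{\operatorname{med}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Posterior Median Determines the Prior:\\Identifiability and Sufficiency through Absolute-Error Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian noise, the Bayes denoiser for squared error determines the law of the clean signal. Does the Bayes denoiser for absolute error, the posterior median, do the same? Earlier characterization theorems answer this question when the median is an affine function of the observation. This work answers it for every prior, with no density, support, or moment assumption. The result holds for each fixed quantile level and for every noise density $e^{-\psi}$ with $\psi''$ between two positive constants. Conversely, every nondecreasing function is the posterior quantile of a possibly improper prior, unique up to scale. In particular, a natural exponential family whose parameter ranges over the whole line is determined by its median function. Passing from the denoiser to the score and then deconvolving extends identifiability to every dimension. It follows that a representation loses no $\ell_1$ denoising accuracy exactly when it is sufficient, and that least favorable priors for absolute error are unique. Two exact counterexamples mark the boundary: the median fails to identify the prior under hyperbolic-secant noise, and the Huber denoiser fails under Gaussian noise.
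\end{abstract}

\section{Introduction}

A denoiser reports one number about each posterior, yet the collection of these numbers can describe the entire prior. If $Y=X+N$ with independent standard Gaussian noise and $p$ is the density of $Y$, Tweedie's formula states that
\begin{equation}
\E[X\mid Y=y]=y+\nabla\log p(y).
\label{eq:tweedie}
\end{equation}
The posterior mean gives the score, the score gives $p$, and deconvolution gives the law of $X$. Cao~\cite{cao} turns this chain into a criterion for representation learning. If compressing a context $C$ to a code $Z$ does not increase the optimal squared denoising error, the two conditional laws of $X$ share a denoiser and must coincide.

This work carries that principle to a problem that \cite{cao} does not consider. Under absolute error, the Bayes denoiser is the posterior median. \emph{Can two different priors have the same posterior median at every observation?} Even the affine case is recent. Letac, Mattner, and Piccioni~\cite{lmp} treated it in the language of exponential families, and Barnes, Dytso, Liu, and Poor~\cite{bdlp} treated it as a problem of linear estimation: an affine posterior median forces a Gaussian prior. The general case has, to the writer's knowledge, remained open.

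The obstacle is that Eq.~\eqref{eq:tweedie} has no direct counterpart. A posterior median can be flat, can jump, and can be singular. For an affine median, the equation for the prior becomes a convolution equation, to which Fourier analysis or the Choquet--Deny theorem applies. A general median offers no such translation invariance.

The main result nevertheless establishes, for arbitrary probability laws $P$ and $P'$,
\begin{equation}
\med_P(X\mid Y=\cdot)=\med_{P'}(X\mid Y=\cdot)\ \text{ a.e.}
\quad\Longleftrightarrow\quad P=P'.
\label{eq:intro-main}
\end{equation}
Two substitutes for Tweedie's formula drive the proof. The first recovers local increments of $\log p$ from the median up to a bounded error. The second is exact: after explicit reweighting, the prior is the image of the posterior risk under the denoiser. Together they prevent two different priors from solving the same equations. Neither requires the noise to be Gaussian.

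The closest earlier results are the affine characterizations~\cite{lmp,pkl,bdlp}. Equation~\eqref{eq:intro-main} removes their restriction on the denoiser. The passage from denoiser to score to clean law, and the reading of a zero risk gap as equality of denoisers, follow \cite{cao}. The new step is the recovery of the score from a quantile.

The contributions are as follows.
\begin{itemize}[leftmargin=2em,itemsep=3pt]
\item \textbf{Identifiability.} One posterior quantile, as a function of the observation, determines the prior. This holds for Gaussian noise and for all noise with bounded, uniformly positive log-curvature.
\item \textbf{Complete parametrization.} Generalized priors modulo scale correspond bijectively to nondecreasing functions modulo null sets. Convergence of denoisers implies convergence of posteriors.
\item \textbf{Vector signals and sufficiency.} The coordinatewise median determines the joint law. The $\ell_1$ representation gap therefore vanishes exactly for sufficient encoders.
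\item \textbf{Counterexamples.} Strict log-concavity of the noise is not enough, and identifiability does not extend to the Huber loss.
\end{itemize}

\section{Related Work}

\paragraph{Identification by the posterior mean.} Equation~\eqref{eq:tweedie} is classical in empirical Bayes theory~\cite{robbins,efron}. The minimum mean-square error in Gaussian noise is strictly concave in the prior~\cite{wv}, and side information leaves it unchanged only when that information is independent of the signal~\cite[Proposition~11]{gwsv}. Cao~\cite{cao} proves the corresponding statement for an encoder trained through conditional Flow Matching. These arguments use squared error and Gaussian noise together.

\paragraph{Affine posterior quantiles.} Letac, Mattner, and Piccioni~\cite{lmp} show that a natural exponential family is Gaussian if its parameter is always a median. They reduce the median condition to a convolution equation, and Eq.~\eqref{eq:balance} below can be viewed as the general form of that equation. Piccioni, Ko\l{}odziejek, and Letac~\cite{pkl} treat other quantile levels and give a scale analogue for gamma families. Barnes, Dytso, Liu, and Poor~\cite{bdlp} show that a linear $L^p$ Bayes estimator forces a Gaussian prior for $1\le p\le2$, and give cosine-modulated counterexamples for $p>2$. Later work treats linear estimators of vectors and stability near the linear case~\cite{bdlp2,bd}. The present theorem imposes no functional form.

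\paragraph{Monotone rules as Bayes rules.} The relation between monotone procedures and Bayes procedures under a monotone likelihood ratio goes back to Karlin and Rubin~\cite{kr} and, for finitely many actions, Karlin~\cite{karlin}. Under absolute error, the clipped maximum likelihood estimator of a restricted location parameter is a Bayes or generalized Bayes rule~\cite{im,kmps}. The existence statement below continues this line and is elementary. Uniqueness is the main result.

\paragraph{Absolute-error denoising.} Posterior medians give the thresholding rules of Johnstone and Silverman~\cite{js}, and $\ell_1$ objectives have been used to train conditional diffusion models~\cite{wavegrad}. Corollary~\ref{cor:sufficiency} describes which encoders are optimal for such objectives at the population level.

\section{Posterior Quantiles as Identifying Denoisers}

\subsection{A quantile denoiser imposes linear equations}

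Fix $\tau\in(0,1)$ and a log-likelihood $S\in C^2(\R^2)$, with signal variable $u$ and observation $y$, such that
\begin{equation}
0<c_0\le \partial_u\partial_yS(u,y)\le c_1<\infty .
\label{eq:curvature}
\end{equation}
Additive noise with density $e^{-\psi}$ corresponds to $S(u,y)=-\psi(y-u)$, and Eq.~\eqref{eq:curvature} then reads $c_0\le\psi''\le c_1$. Natural exponential families correspond to $S(u,y)=uy$.

\begin{definition}[Quantile denoiser]
A \emph{generalized prior} is a nonzero positive Borel measure $\mu$ on $\R$ such that
\[
L_\mu(y)=\int e^{S(u,y)}\mu(\dd u)<\infty\qquad\text{for every }y\in\R.
\]
Its posterior is $\mu_y(\dd u)=e^{S(u,y)}\mu(\dd u)/L_\mu(y)$. A function $m:\R\to\R$ is a \emph{quantile denoiser} of $\mu$ if $m(y)$ is a $\tau$-quantile of $\mu_y$ for every $y$, that is,
\begin{equation}
\mu_y\bigl((-\infty,m(y))\bigr)\le\tau,\qquad \mu_y\bigl((m(y),\infty)\bigr)\le1-\tau.
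\label{eq:quantile}
\end{equation}
\end{definition}

For additive noise, every probability law is a generalized prior and $L_\mu$ is the density of $Y$. The $\tau$-quantiles are exactly the minimizers over $z$ of the posterior expectation of $\rho_\tau(X-z)$, where
\[
\rho_\tau(v)=\tau\max(v,0)+(1-\tau)\max(-v,0).
\]
The choice $\tau=1/2$ gives absolute error.

A \emph{ray} is a set $(x,\infty)$ or $[x,\infty)$. Given a nondecreasing $m$, call a ray $U$ a \emph{cut} if $m$ takes values both in $U$ and in $U^c$. Each cut has a unique crossing point $y_U\in\R$, with $m(y)\notin U$ for $y<y_U$ and $m(y)\in U$ for $y>y_U$. Let $I$ be the convex hull of the range of $m$.

\begin{proposition}[Cut equations]
\label{prop:cuts}
A function $m$ is a quantile denoiser of a generalized prior $\nu$ if and only if $m$ is nondecreasing, $\nu$ is carried by $I$, and
\begin{equation}
\tau\int_Ue^{S(u,y_U)}\nu(\dd u)=(1-\tau)\int_{U^c}e^{S(u,y_U)}\nu(\dd u)\qquad\text{for every cut }U.
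\label{eq:cut}
\end{equation}
\end{proposition}

Once $m$ is fixed, these equations are linear in $\nu$. Identifiability asks whether their positive solutions are all proportional. A constant $m$ forces a point mass, so only nonconstant denoisers need further study.

\subsection{Two substitutes for Tweedie's formula}

Write $S_y=\partial_yS$. The following objects depend on the denoiser but not on the prior:
\begin{align}
\Phi(y)&=\int_0^yS_y(m(s),s)\,\dd s, &
\gamma(u,y)&=e^{S(u,y)-\Phi(y)},\nonumber\\
k(u,y)&=\rho_\tau\bigl(S_y(u,y)-S_y(m(y),y)\bigr)\gamma(u,y), &
\lambda(u)&=\int_\R k(u,y)\,\dd y.
\label{eq:kernel}
\end{align}
For a measure $\nu$, put $w_\nu(y)=\int k(u,y)\nu(\dd u)$. In the Gaussian case, $w_\mu(y)$ is a known multiple of $L_\mu(y)$ times the posterior risk at $y$.

\begin{proposition}[Quantile Tweedie relations]
\label{prop:tweedie}
Let $m$ be a nonconstant quantile denoiser of $\mu$, and let $\tau_*=\min(\tau,1-\tau)$. For all $y,y'\in\R$,
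\begin{equation}
L_\mu(y')\ge\tau_*L_\mu(y)\exp\bigl(S(m(y),y')-S(m(y),y)\bigr).
\label{eq:approx-tweedie}
\end{equation}
Moreover, $0<\lambda<\infty$ on $I$, and with $m_\#$ denoting pushforward,
\begin{equation}
\boxed{\lambda(u)\,\mu(\dd u)=m_\#\bigl(w_\mu(y)\,\dd y\bigr).}
\label{eq:balance}
\end{equation}
\end{proposition}

Equation~\eqref{eq:approx-tweedie} loses a factor $\tau_*$ at each use, so it cannot be integrated to recover $L_\mu$. Equation~\eqref{eq:balance} loses nothing, but the unknown prior appears on both sides.

\subsection{Quantile denoising and prior identifiability}

\begin{theorem}[One posterior quantile determines the prior]
\label{thm:main}
Assume Eq.~\eqref{eq:curvature}, and let $\mu,\mu'$ be generalized priors. Then
\begin{equation}
\boxed{\mu_y\text{ and }\mu'_y\text{ share a $\tau$-quantile for a.e. }y
\quad\Longleftrightarrow\quad \mu'\text{ is a multiple of }\mu.}
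\end{equation}
\end{theorem}

\paragraph{Proof idea.} Two nonproportional solutions of the cut equations have linear combinations that change sign. Equation~\eqref{eq:balance} says that such a combination is unchanged by an averaging operation. Averaging cancels positive mass against negative mass, so the lost mass must be supplied from the two ends of the line. Each end is one of three types. The denoiser is eventually constant, or the incoming mass tends to zero along a sequence of cuts, or there are arbitrarily distant windows on which the denoiser has bounded and nondegenerate variation after rescaling. In the last case, Eq.~\eqref{eq:approx-tweedie} makes the incoming profiles of all positive solutions comparable. A suitable combination then has incoming mass of one sign at that end, and the cut equation shows that at least as much leaves as enters. Cancellation is therefore impossible. Appendix~\ref{app:main} contains the full argument.

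\begin{theorem}[Existence and stability]
\label{thm:existence}
Assume Eq.~\eqref{eq:curvature}. Every nondecreasing $m:\R\to\R$ is a quantile denoiser of a generalized prior $\mu$, unique up to scale. If generalized priors $\mu_n$ have quantile denoisers $m_n\to m$ almost everywhere, then $(\mu_n)_y\to\mu_y$ weakly for every $y$.
\end{theorem}

Taking $S=uy$ shows that median functions parametrize all natural exponential families with parameter set $\R$. Mean functions also determine these families, but they must be real analytic. Monotonicity is the only constraint on a median function.

\subsection{Vector signals and posterior sufficiency}

Let $X\in\R^d$ and $Y=X+N$. Assume that $N$ is independent of $X$ and has independent coordinates with densities $q_i=e^{-\psi_i}$, where $\psi_i\in C^2$ and $c_0\le\psi_i''\le c_1$. The coordinates of $X$ may be arbitrarily dependent.

\begin{theorem}[Joint identifiability]
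\label{thm:vector}
Let $P,P'$ be probability laws on $\R^d$. Suppose that for every $i$ and almost every $y$, the laws of $X_i$ given $Y=y$ under the two priors share a $\tau$-quantile. Then $P=P'$.
\end{theorem}

Now let $C$ be a context and $Z=E(C)$ a measurable representation, both with values in standard Borel spaces. Take $N$ independent of $(X,C)$. Define
\begin{equation}
\cR_\tau(C)=\inf_D\E\sum_{i=1}^d\rho_\tau\bigl(X_i-D_i(Y,C)\bigr),
\qquad
\Delta^\tau_{\rm rep}(E)=\cR_\tau(Z)-\cR_\tau(C),
\end{equation}
where the infimum runs over measurable decoders. Both risks are finite, since $D(Y,\cdot)=Y$ is allowed.

\begin{corollary}[Absolute-error representation sufficiency]
\label{cor:sufficiency}
Under these assumptions,
\begin{equation}
\boxed{\Delta^\tau_{\rm rep}(E)=0\quad\Longleftrightarrow\quad P(X\mid Z)=P(X\mid C)\ \text{almost surely}.}
\end{equation}
\end{corollary}

The corollary applies at any time of an affine path $\alpha_tX+\sigma_tN$ with $\alpha_t,\sigma_t>0$, after division by $\alpha_t$. For Gaussian noise, absolute error thus has the same optimal encoders as the squared-error objective of~\cite{cao}.

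\begin{corollary}[Strict concavity and least favorable priors]
\label{cor:concave}
The Bayes risk $P\mapsto\inf_D\E\sum_i\rho_\tau(X_i-D_i(Y))$ is strictly concave on the probability laws of $\R^d$. Every convex class of priors contains at most one least favorable prior.
\end{corollary}

\section{Exact Examples and Counterexamples}
\label{sec:examples}

This section applies the theorems to familiar rules and then tests their hypotheses. Appendix~\ref{app:examples} proves the two counterexamples.

\paragraph{Thresholding rules have unique priors.} Take standard Gaussian noise and $\tau=1/2$. A bounded nondecreasing rule has a compactly supported prior, which is therefore proper. For soft thresholding, $m(y)=\sgn(y)\max(|y|-t,0)$, Eq.~\eqref{eq:approx-tweedie} gives
\[
L_\mu(y+t)\le2e^{-t^2/2}L_\mu(y)\qquad(y\ge0),
\]
and the mirror inequality holds on the negative half-line. If $t>\sqrt{2\log2}$, then $\mu(\R)=\int L_\mu<\infty$. Soft thresholding at such a level is the posterior median of exactly one probability law. It is never a posterior mean, because it is not analytic.

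\paragraph{Strict log-concavity is not enough.} If $X$ and $N$ have the same law, symmetry gives $\med(X\mid Y=y)=y/2$. Under Eq.~\eqref{eq:curvature}, Theorem~\ref{thm:main} supplies the converse. That converse can fail when the curvature is positive but tends to zero.

\begin{proposition}[Hyperbolic-secant noise]
\label{prop:sech}
Let the noise density be $q(s)=\pi^{-1}\sech s$, so that $0<\psi''=\sech^2\le1$. There is a continuum of probability priors with positive continuous densities whose posterior median equals $y/2$ for every $y$.
\end{proposition}

The characteristic function of this noise has no zeros. Injectivity of convolution alone therefore cannot explain Theorem~\ref{thm:main}.

\paragraph{Interpolating the two losses destroys identifiability.} The Huber loss with threshold $t>0$ has derivative $h_t(v)=\max(-t,\min(v,t))$. It is quadratic near zero and linear in the tails.

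\begin{proposition}[Huber denoising]
\label{prop:huber}
For standard Gaussian noise and every $t>0$, two distinct probability priors have the same Huber Bayes denoiser. Consequently, a constant encoder can have zero Huber risk gap although $X$ and $C$ are dependent.
\end{proposition}

\section{Limitations}

The results concern the exact Bayes denoiser on the whole observation space. Theorem~\ref{thm:existence} gives continuity of the inverse map but no rate, and it gives no finite-sample guarantee. The prior that it constructs can be improper.

Corollary~\ref{cor:sufficiency} is a statement about encoders. It does not say that inserting a posterior median into the usual flow equation produces correct samples, since that equation calls for the posterior mean.

Condition~\eqref{eq:curvature} is sufficient and is not claimed to be necessary. Proposition~\ref{prop:sech} shows only that it cannot be replaced by strict log-concavity. The vector theorem uses coordinatewise loss and independent noise coordinates. Identifiability for the geometric median, and for general priors under $L^p$ loss with $1<p<2$, is not settled here.

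The account of earlier work is limited to the literature known to the writer. No proof below depends on a result from the cited papers.

\section{Conclusion}

The posterior median in Gaussian noise determines the prior, and so does any other fixed posterior quantile. An approximate Tweedie inequality and an exact balance identity replace the classical formula, and both remain valid for noise with bounded, uniformly positive log-curvature. Once the score has been recovered, the argument that characterizes sufficient representations under squared error applies to absolute error in every dimension. The Huber example shows that this property has to be established separately for each loss.

\section*{AI Use Statement}

This manuscript, including its proofs, was produced by an AI system.

\appendix

\section{Notation and Normalizations}
\label{app:notation}

Three changes of coordinates preserve Eq.~\eqref{eq:curvature} and carry posteriors to posteriors.
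\begin{enumerate}[leftmargin=2em,itemsep=3pt]
\item \textbf{Gauge.} Add $\alpha(u)+\beta(y)$ to $S$, with $\alpha,\beta\in C^2$, and multiply all measures by $e^{-\alpha}$.
\item \textbf{Rescaling.} Use the variables $\ell(u-u_0)$ and $(y-y_0)/\ell$, where $\ell>0$.
\item \textbf{Reflection.} Replace $(u,y,\tau)$ by $(-u,-y,1-\tau)$.
\end{enumerate}
At corresponding observations, each change multiplies all functions $w_\nu$ by one positive constant.

A gauge change puts $S$ in the \emph{normal form} $S(u,0)=S(0,y)=0$. Then $S_y(u,y)$ lies between $c_0u$ and $c_1u$, and $|S(u,y)|\le c_1|uy|$. Considering the two signs of $u$ gives
\begin{equation}
e^{c_0|u|}e^{S(u,y)}\le e^{S(u,a-1)}+e^{S(u,b+1)}\qquad(a\le y\le b).
\label{eq:dom}
\end{equation}
Hence $y\mapsto\mu_y$ is continuous in total variation. For nondecreasing $m$, the function $w_\mu$ is locally bounded.

The $\tau$-quantiles of a probability law form a compact interval. If $P_n\to P$ weakly and $z_n$ is a $\tau$-quantile of $P_n$, then $(z_n)$ is bounded by tightness. Every limit point is a $\tau$-quantile of $P$, by the portmanteau theorem applied to open half-lines. This fact is called \emph{closedness of quantiles} below.

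\section{Proofs of the Cut Equations and Tweedie Relations}
\label{app:cuts}

\begin{proof}[Proof of Proposition~\ref{prop:cuts}]
Let $U$ be a ray with endpoint $x$ such that $\nu(U)$ and $\nu(U^c)$ are positive. Then
\[
\frac{\nu_y(U)}{\nu_y(U^c)}
=\frac{\int_Ue^{S(u,y)-S(x,y)}\nu(\dd u)}{\int_{U^c}e^{S(u,y)-S(x,y)}\nu(\dd u)}.
\]
As a function of $y$, the integrand increases strictly from $0$ to $\infty$ when $u>x$ and decreases strictly from $\infty$ to $0$ when $u<x$. Only one of the two sets contains $x$. Thus $\nu_y(U)$ increases continuously and strictly from $0$ to $1$.

Suppose that $m$ is a quantile denoiser. For any ray $U$, Eq.~\eqref{eq:quantile} shows that $\nu_y(U)>1-\tau$ forces $m(y)\in U$, and that $\nu_y(U)<1-\tau$ forces $m(y)\notin U$. Therefore $m$ never visits a null ray and always lies in a ray with null complement. It enters every other ray once and for all, at the unique $y$ where $\nu_y(U)=1-\tau$. This proves monotonicity and Eq.~\eqref{eq:cut}. It also shows that the sets of points above $I$ and below $I$ are null.

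Conversely, assume the three stated conditions and fix $y$. The ray $U=(m(y),\infty)$ either misses $I$ or is a cut with $y\le y_U$. In both cases $\nu_y(U)\le1-\tau$. The ray $U=[m(y),\infty)$ either contains $I$ or is a cut with $y\ge y_U$. In both cases $\nu_y(U)\ge1-\tau$. These are the two inequalities in Eq.~\eqref{eq:quantile}.
\end{proof}

For the rest of this appendix and the next, fix a nonconstant nondecreasing $m$. A \emph{solution} is a locally finite signed measure $\nu$, carried by $I$, that satisfies Eq.~\eqref{eq:cut} and has $L_{|\nu|}(y)<\infty$ for all $y$. Solutions form a vector space. A \emph{positive solution} is a nonzero nonnegative one. By Proposition~\ref{prop:cuts}, it has $m$ as a quantile denoiser.

For almost every $y$, one has $k=\rho_\tau(\partial_y\gamma)$, and $\partial_y\log\gamma(u,y)$ lies between $c_0(u-m(y))$ and $c_1(u-m(y))$. In particular, $k(u,y)>0$ exactly when $u\ne m(y)$. If $u\in I$, there is a $y^*$ with $m\le u$ to its left and $m\ge u$ to its right. The function $\gamma(u,\cdot)$ is nondecreasing up to $y^*$ and nonincreasing afterward. It follows that $0<\lambda(u)\le\gamma(u,y^*)$, and in particular
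\begin{equation}
\lambda(m(y))\le\gamma(m(y),y).
\label{eq:lambda}
\end{equation}

Let $U$ be a cut. If $u\in U$, then $u-m(y)$ is positive for $y<y_U$ and bounded away from zero for $y\le y_U-1$. Hence $\gamma(u,y)\to0$ as $y\to-\infty$. The mirror statement holds for $u\notin U$. Integration gives
\begin{equation}
\begin{aligned}
\int_{-\infty}^{y_U}k(u,y)\,\dd y&=\tau\gamma(u,y_U)&&(u\in U),\\
\int_{y_U}^{\infty}k(u,y)\,\dd y&=(1-\tau)\gamma(u,y_U)&&(u\notin U).
\end{aligned}
\label{eq:crossing}
\end{equation}
Put $\Pi(\dd u,\dd y)=k(u,y)\nu(\dd u)\dd y$. By Eq.~\eqref{eq:crossing}, the cut equation is equivalent to
\begin{equation}
\Pi\bigl(U\times(-\infty,y_U)\bigr)=\Pi\bigl(U^c\times(y_U,\infty)\bigr),
\label{eq:flux}
\end{equation}
and both sets have finite $|\Pi|$-measure.

If $m$ is constant near $+\infty$, also admit $\varnothing$ as a cut, with $y_\varnothing=+\infty$. If $m$ is constant near $-\infty$, admit $\R$, with $y_\R=-\infty$. Equation~\eqref{eq:flux} is trivial for these cuts. A \emph{block} is a set $J=U\setminus V$, where $U\supset V$ are cuts. Blocks exhaust $I$, and $m^{-1}(J)$ equals $(y_U,y_V)$ up to endpoints.

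\begin{lemma}[Signed balance identity]
\label{lem:balance}
For every solution $\nu$, the measures $\lambda\nu$ and $m_\#(w_\nu\,\dd y)$ are finite and equal on each block.
\end{lemma}

\begin{proof}
The strip $\R\times(y_U,y_V)$ has finite $|\Pi|$-measure. For a bounded interval this follows from Eq.~\eqref{eq:dom}. If $m=u_*$ near $+\infty$, apply Eq.~\eqref{eq:crossing} to the cut $[u_*,\infty)$. Beyond its crossing point $k(u_*,y)=0$, and $\nu$ has no mass above $u_*$, so that part of the strip has finite measure too. The other end is symmetric.

By Eq.~\eqref{eq:flux}, the function $\one_U(u)-\one_{\{y>y_U\}}$ is $\Pi$-integrable with integral zero. Subtracting the same function for $V$ gives
\[
\int_J\lambda\,\dd\nu=\Pi(J\times\R)=\Pi\bigl(\R\times(y_U,y_V)\bigr)=\int_{m^{-1}(J)}w_\nu\,\dd y,
\]
with absolute convergence. Up to a set outside $I$, the intersection of $J$ with any ray is empty or is again a block. These intersections determine finite signed measures on $J$.
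\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tweedie}]
For $y'\ge y$, the difference $S(u,y')-S(u,y)$ is nondecreasing in $u$. Restrict the integral
\[
L_\mu(y')/L_\mu(y)=\int e^{S(u,y')-S(u,y)}\mu_y(\dd u)
\]
to $u\ge m(y)$, a set of mass at least $1-\tau$. For $y'<y$, restrict it to $u\le m(y)$, a set of mass at least $\tau$. This proves Eq.~\eqref{eq:approx-tweedie}, also when $m$ is constant. The bounds on $\lambda$ were shown above. Lemma~\ref{lem:balance} and exhaustion by blocks give Eq.~\eqref{eq:balance}.
\end{proof}

\section{Proof of Quantile Identifiability}
\label{app:main}

The proof of Theorem~\ref{thm:main} uses three lemmas. The first bounds cancellation inside a block by cancellation in the mass entering it. The other two control that incoming mass.

For a solution $\nu$ and cuts $U,V$, define
\begin{align*}
\epsilon^+(V)&=\int_{-\infty}^{y_V}|w_{\nu\one_V}|\,\dd y-\left|\int_{-\infty}^{y_V}w_{\nu\one_V}\,\dd y\right|,\\
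\epsilon^-(U)&=\int_{y_U}^{\infty}|w_{\nu\one_{U^c}}|\,\dd y-\left|\int_{y_U}^{\infty}w_{\nu\one_{U^c}}\,\dd y\right|.
\end{align*}
Each quantity vanishes when its integrand has constant sign. Write $\nu=\nu_+-\nu_-$ for the Jordan decomposition.

\begin{lemma}[Cancellation bound]
\label{lem:cancel}
For every solution $\nu$ and block $J=U\setminus V$,
\begin{equation}
2\int_{y_U}^{y_V}\min\bigl(w_{\nu_+\one_J},w_{\nu_-\one_J}\bigr)\,\dd y\le\epsilon^-(U)+\epsilon^+(V).
\end{equation}
\end{lemma}

\begin{proof}
Set $a=y_U$ and $b=y_V$. Split $w_\nu=w^-+w^0+w^+$ into the contributions of $U^c$, $J$, and $V$. Put
\[
O^-=|\Pi|\bigl(J\times(-\infty,a)\bigr),\qquad O^+=|\Pi|\bigl(J\times(b,\infty)\bigr).
\]
All integrals below are finite by Appendix~\ref{app:cuts}. Pushforward does not increase total variation, so Lemma~\ref{lem:balance} yields
\begin{equation}
O^-+O^++\int_a^bw_{|\nu|\one_J}=\int_J\lambda\,\dd|\nu|\le\int_a^b\bigl(|w^-|+|w^0|+|w^+|\bigr).
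\label{eq:tv}
\end{equation}
Equation~\eqref{eq:flux}, applied to $V$ and to $U$, gives
\begin{align*}
\int_{-\infty}^b|w^+|&\le\epsilon^+(V)+O^++\int_b^\infty|w^-|,\\
\int_a^\infty|w^-|&\le\epsilon^-(U)+O^-+\int_{-\infty}^a|w^+|.
\end{align*}
Adding these inequalities and cancelling the outer integrals leaves
\[
\int_a^b\bigl(|w^-|+|w^+|\bigr)\le\epsilon^-(U)+\epsilon^+(V)+O^-+O^+.
\]
Substitute this into Eq.~\eqref{eq:tv} and use $w_{|\nu|\one_J}-|w^0|=2\min(w_{\nu_+\one_J},w_{\nu_-\one_J})$.
\end{proof}

\begin{lemma}[An end with vanishing inflow]
\label{lem:closed}
Suppose that $m$ is not constant near $+\infty$ and that $y(m(2y)-m(y))\to0$ as $y\to+\infty$. For every positive solution $\mu$ there are cuts $V_n$ with $y_{V_n}\to+\infty$ and
\[
\int_{-\infty}^{y_{V_n}}w_{\mu\one_{V_n}}\,\dd y\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Summing over the intervals $[2^jy,2^{j+1}y]$ shows that $m(+\infty)$ is finite and $m(+\infty)-m(y)=o(1/y)$. Translate $u$ so that $m(+\infty)=0$, and put $S$ in normal form. Then $m<0$ everywhere and $\mu$ is carried by $(-\infty,0)$. Hence $L_\mu$ is decreasing, and $|\Phi'|\le c_1|m|$. Set $H=L_\mu e^{-\Phi}$.

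Fix $\eta\in(0,1)$. Take $y>0$ so large that $s|m(s)|\le\eta$ for all $s\ge y$. Put $x=|m(y)|$ and $y'=y+1/x$, so that $y'\ge2y$. Since $\mu_y((-\infty,-x])\ge\tau$,
\[
L_\mu(y')\le\bigl(1-\tau(1-e^{-c_0})\bigr)L_\mu(y).
\]
On the other hand,
\[
\Phi(y)-\Phi(y')\le c_1\int_0^{1/x}\min(x,\eta/t)\,\dd t=c_1\eta\bigl(1+\log(1/\eta)\bigr).
\]
For small enough $\eta$, the ratio $H(y')/H(y)$ is therefore at most a constant below one. Iteration gives $y_n\to+\infty$ with $H(y_n)\to0$.

The ray $V_n=(m(y_n),\infty)$ is a cut, with crossing point $b_n\ge y_n$. The denoiser is constant on $[y_n,b_n)$, so $\Phi(y_n)-\Phi(b_n)\le c_1\eta$. Thus $H(b_n)\le e^{c_1\eta}H(y_n)\to0$. By Eq.~\eqref{eq:crossing}, the integral in the statement is at most $H(b_n)$.
\end{proof}

The next lemma plays the role of a boundary Harnack inequality. Its first step is the point-selection device familiar from blow-up arguments.

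\begin{lemma}[An end with comparable inflows]
\label{lem:open}
Suppose that $\limsup_{y\to+\infty}y(m(2y)-m(y))>0$. There are cuts $V_n$ with $y_{V_n}\to+\infty$ and a constant $K<\infty$ with the following property. For any positive solutions $\nu\le\mu$, there are numbers $g_n\in(0,1]$ such that
\begin{equation}
K^{-1}g_n\,w_{\mu\one_{V_n}}(y)\le w_{\nu\one_{V_n}}(y)\le Kg_n\,w_{\mu\one_{V_n}}(y)\qquad\text{for all }y<y_{V_n}.
\label{eq:harnack}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: selecting windows.} For $W=[s,s+\ell]$, write
\[
A(W)=\ell\bigl(m(s+\ell)-m(s)\bigr),\qquad W^*=[s-\ell,s+3\ell].
\]
If $W$ is divided into $j$ equal parts, one part $W'$ has $A(W')\ge A(W)/j^2$. The hypothesis therefore gives $\delta\in(0,1]$ and, for arbitrarily large $y$, an interval $W\subset[y,2y]$ of length $y/100$ with $A(W)\ge\delta$.

If $A(W^*)>64\delta$, divide $W^*$ into eight equal parts and replace $W$ by a part with $A\ge\delta$. This halves the length and moves the left endpoint by at most $3\ell$. Under repetition, all the intervals $W^*$ stay in $[y/2,3y]$, where $m$ is bounded. The procedure must stop, because $A\ge\delta$ is impossible for very short subintervals of that set. There are consequently windows tending to $+\infty$ with
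\[
A(W)\ge\delta,\qquad A(W^*)\le64\delta.
\]

Fix one such window. Rescale so that $W=[0,1]$ and $m(0)=0$, and put $S$ in normal form. Then
\begin{equation}
m(1)\ge\delta,\qquad |m|\le16\ \text{ on }[-1,3].
\label{eq:window}
\end{equation}
The selected cut is $V=(0,\infty)$, whose crossing point $b$ lies in $[0,1]$. In the rest of the proof, the constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\delta,\tau,c_0,c_1$. In particular, $|\Phi|\lesssim1$ on $[-1,3]$.

\emph{Step 2: the risk density in the window.} Let $\nu$ be any positive solution, scaled so that $L_\nu(0)=1$. Using Eq.~\eqref{eq:approx-tweedie} in both directions gives $L_\nu\asymp1$ on $[-1,3]$. By Eq.~\eqref{eq:dom},
\begin{equation}
\int e^{c_0|u|}e^{S(u,y)}\nu(\dd u)\lesssim1\qquad(0\le y\le2).
\label{eq:tails}
\end{equation}
Hence $w_\nu\lesssim1$ on $[0,2]$.

The quantile property gives $\nu_0((-\infty,0])\ge\tau$ and $\nu_1([\delta,\infty))\ge1-\tau$. By Eq.~\eqref{eq:tails}, there is $M\lesssim1$ such that at least half of each lower bound is carried by $[-M,M]$. Thus
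\[
\nu([-M,0])\gtrsim1,\qquad \nu([\delta,M])\gtrsim1.
\]
Every value $m(y)$ is at distance at least $\delta/2$ from one of these two intervals. Consequently,
\begin{equation}
w_\nu\asymp1\qquad\text{on }[0,2].
\label{eq:w-window}
\end{equation}

\emph{Step 3: the inflow through the cut.} Define
\[
\zeta=\lambda^{-1}m_\#\bigl(\one_{(b,2)}\,\dd y\bigr).
\]
This measure does not depend on $\nu$ and is carried by $(0,m(2)]$. Equations~\eqref{eq:lambda} and~\eqref{eq:window}, used for $1<y<2$, give $\zeta([\delta,16])\gtrsim1$. Split the $y$-integral in Eq.~\eqref{eq:balance} at $2$. By Eq.~\eqref{eq:w-window},
\[
\nu\one_V=\nu^{\rm near}+\nu^{\rm far},\qquad \nu^{\rm near}\asymp\zeta,
\]
where $0\le\nu^{\rm far}\le\nu$ and $\nu^{\rm far}$ is carried by $[m(2),\infty)$.

Fix $y<b$, so that $m(y)\le0$. For $u>0$,
\[
k(u,y)\asymp r_y(u)\,ue^{S(u,b)},\qquad
r_y(u)=\left(1-\frac{m(y)}u\right)e^{S(u,y)-S(u,b)-\Phi(y)}.
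\]
Both factors of $r_y$ are positive and nonincreasing in $u$. Equation~\eqref{eq:tails} and the lower bound on $\zeta([\delta,16])$ now give
\[
w_{\nu^{\rm far}}(y)\lesssim r_y(m(2))\lesssim\int r_y(u)\,ue^{S(u,b)}\zeta(\dd u)\asymp w_\zeta(y).
\]
Removing the normalization, every positive solution satisfies $w_{\nu\one_V}\asymp L_\nu(0)w_\zeta$ on $(-\infty,b)$. Apply this to $\nu$ and $\mu$, and take $g_n=L_\nu(0)/L_\mu(0)$ in the coordinates of the $n$th window. The ratio $w_{\nu\one_V}/w_{\mu\one_V}$ is unchanged by the coordinate changes, so Eq.~\eqref{eq:harnack} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proportional priors have the same posteriors. For the converse, continuity of the posteriors and closedness of quantiles give a common quantile $m(y)$ at every $y$. If $m$ is constant, both priors are carried by the same point. Assume that it is nonconstant.

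Let $\bar\mu=\mu+\mu'$, and let $f$ be the density $\dd\mu/\dd\bar\mu$ minus its $\bar\mu$-essential infimum. Then $0\le f\le1$ and $\operatorname{ess\,inf}f=0$. Suppose that $f$ is not zero almost everywhere. By linearity, $f\bar\mu\le\bar\mu$ are positive solutions.

At the right end, choose cuts $V_n$ as follows.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
\item If $m$ is constant near $+\infty$, take $V_n=\varnothing$.
\item If Lemma~\ref{lem:closed} applies, take its cuts for $\bar\mu$.
\item Otherwise, apply Lemma~\ref{lem:open} to $f\bar\mu\le\bar\mu$, and pass to a subsequence with $g_n\to g\in[0,1]$.
\end{enumerate}
Choose cuts $U_n$ at the left end by reflection.

Pick $\theta$ with $0<\theta<\operatorname{ess\,sup}f$, small enough that $\theta<g/K$ at each end of type (c) with $g>0$. The solution
\[
\nu=(f-\theta)\bar\mu
\]
has $\nu_+\ne0$ and $\nu_-\ne0$. It satisfies $\epsilon^+(V_n)\to0$. In case (a) this is trivial, and in case (b) it follows from $|\nu|\le\bar\mu$. In case (c), Eq.~\eqref{eq:harnack} shows that for large $n$ the function $w_{\nu\one_{V_n}}$ has constant sign on $(-\infty,y_{V_n})$: it is nonnegative if $g>0$ and nonpositive if $g=0$. In the same way, $\epsilon^-(U_n)\to0$.

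For large $n$, the sets $J_n=U_n\setminus V_n$ are blocks, and each point of $I$ eventually lies in $J_n$. Lemma~\ref{lem:cancel} and Fatou's lemma give
\[
\min\bigl(w_{\nu_+}(y),w_{\nu_-}(y)\bigr)=0\qquad\text{for almost every }y.
\]
Since $k(u,y)>0$ for $u\ne m(y)$, at each such $y$ one of $\nu_+,\nu_-$ is concentrated at $m(y)$. Because $m$ is monotone and nonconstant, two such observations have values $x_1<x_2$. One of the two nonzero measures is then concentrated at $x_1$ and the other at $x_2$. For the cut $(x_1,\infty)$, the two sides of Eq.~\eqref{eq:cut} are nonzero and have opposite signs. This is a contradiction.

Thus $\dd\mu/\dd\bar\mu$ is constant, and $\mu$ and $\mu'$ are proportional.
\end{proof}

\section{Existence, Stability, and the Vector Extension}

\subsection{Proof of Theorem~\ref{thm:existence}}

Put $S$ in normal form.

\emph{Compactness.} Suppose that $\mu_n$ has quantile denoiser $m_n$ and that $m_n\to m$ almost everywhere, with $m:\R\to\R$ nondecreasing. Scale the priors so that $L_{\mu_n}(0)=\mu_n(\R)=1$. Monotonicity gives $\sup_n|m_n(y)|<\infty$ for each $y$. Equation~\eqref{eq:approx-tweedie} with $y'=0$ then gives $\sup_nL_{\mu_n}(y)<\infty$.

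By Eq.~\eqref{eq:dom}, the sequence $(\mu_n)$ is tight and each function $e^{S(\cdot,y)}$ is uniformly integrable. Every subsequence therefore has a further subsequence converging weakly to a generalized prior $\mu$, with all posteriors converging weakly. By closedness, $m(y)$ is a quantile of $\mu_y$ for almost every $y$. A second use of closedness shows that $m(y-)$ and $m(y+)$ are quantiles for every $y$. The value $m(y)$ lies between them, so $m$ is a quantile denoiser of $\mu$.

\emph{Existence.} A point mass realizes a constant $m$. Suppose next that $m$ takes finitely many values $x_1<\dots<x_r$, with $r\ge2$, each on an interval of positive length. For $i\ne j$, the rate
\[
Q_{ij}=\int_{\{m=x_j\}}k(x_i,y)\,\dd y
\]
is positive and finite. The continuous-time Markov chain with these rates has a stationary law $\mu$. In stationarity, the flow out of any set of states equals the flow into it. For a cut, this is Eq.~\eqref{eq:flux}. Proposition~\ref{prop:cuts} shows that $\mu$ has denoiser $m$.

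For general $m$, let $m_n(y)$ be its value at $\lfloor ny\rfloor/n$ clipped to $[-n,n]$. These step functions converge to $m$ at its continuity points, and compactness supplies a prior for $m$.

\emph{Uniqueness and stability.} Theorem~\ref{thm:main} gives uniqueness up to scale. It also shows that all subsequential limits in the compactness argument coincide, which proves stability. \qed

\subsection{Proof of Theorem~\ref{thm:vector}}

Fix $i$ and the observation coordinates $y_{-i}$. Define the finite nonzero measure
\[
\mu(B)=\int\one_B(x_i)\prod_{j\ne i}q_j(y_j-x_j)\,P(\dd x),
\]
and define $\mu'$ from $P'$. For the noise density $q_i$, the posterior $\mu_{y_i}$ is the law of $X_i$ given $Y=y$. By Fubini's theorem, the hypothesis of Theorem~\ref{thm:main} holds for almost every $y_{-i}$. The two priors therefore give the same posterior law of $X_i$ for almost every $y$.

The remaining steps follow the score argument of~\cite{cao}. Let $p_P$ be the density of $Y$ under $P$. It is positive and continuously differentiable, because each $q_j$ and $q_j'$ is bounded and continuous. Differentiation under the integral gives
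\[
\partial_i\log p_P(y)=-\E_P\bigl[\psi_i'(y_i-X_i)\mid Y=y\bigr].
\]
The scores of $p_P$ and $p_{P'}$ thus agree almost everywhere, and everywhere by continuity. Both densities integrate to one, so $p_P=p_{P'}$.

Each $q_j$ has a Gaussian upper bound, so its characteristic function is entire and has isolated real zeros. The characteristic function of $N$ is therefore nonzero on a dense subset of $\R^d$. The characteristic functions of $P$ and $P'$ agree on that subset, and hence everywhere. \qed

\subsection{Proofs of Corollaries~\ref{cor:sufficiency} and~\ref{cor:concave}}

Let $m_Z(y,z)$ be the vector of smallest posterior $\tau$-quantiles under the prior $P(X\mid Z=z)$. This decoder is measurable and attains $\cR_\tau(Z)$. Suppose that the gap is zero. Then $m_Z(Y,E(C))$ also attains $\cR_\tau(C)$. Its excess posterior risk given $(Y,C)$ is nonnegative with expectation zero. Each coordinate is therefore a posterior quantile given $(Y,C)$ almost surely.

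The conditional density of $Y$ given $C=c$ is positive. Hence, for almost every $c$, the priors $P(X\mid C=c)$ and $P(X\mid Z=E(c))$ satisfy the hypothesis of Theorem~\ref{thm:vector}, and they are equal. Conversely, equal conditional priors have equal posteriors and equal Bayes risks. This proves Corollary~\ref{cor:sufficiency}.

For Corollary~\ref{cor:concave}, let $C$ select one of two distinct priors, each with positive probability, and let $Z$ be constant. The gap is the Bayes risk of the mixture minus the average of the two Bayes risks. It is positive by Corollary~\ref{cor:sufficiency}. A strictly concave function has at most one maximizer on a convex set. \qed

\section{Proofs of the Counterexamples}
\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:sech}}

Take $S(u,y)=-\log\cosh(y-u)$ and $m(y)=y/2$, and define $\gamma$ by Eq.~\eqref{eq:kernel}. For bounded continuous $f$, put
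\[
G_f(y)=\int\sgn(u-y/2)\,\gamma(u,y)f(u)q(u)\,\dd u.
\]
A prior with positive density proportional to $fq$ has posterior median $y/2$ exactly when $G_f(y)=0$. The substitution $u\mapsto y-u$ shows that $G_1\equiv0$.

The sign of $\partial_y\gamma(u,y)$ is that of $u-y/2$. Differentiation therefore gives
\[
G_f'(2z)=\int|\partial_y\gamma(u,2z)|f(u)q(u)\,\dd u-\gamma(z,2z)q(z)f(z).
\]
The case $f=1$ shows that
\[
T(z,\dd u)=\frac{|\partial_y\gamma(u,2z)|\,q(u)}{\gamma(z,2z)\,q(z)}\,\dd u
\]
is a Markov kernel. If $Tf=f$, then $G_f$ is constant. If $f$ is also even, that constant is $G_f(0)=0$. It remains to construct a nonconstant, even, bounded, continuous $f$ with $Tf=f$.

Use the identity
\[
\tanh(u-2z)+\tanh z=\frac{\sinh(u-z)}{\cosh(u-2z)\cosh z}.
\]
For $z\ge0$, it shows that under $T(z,\cdot)$ the variable $v=u-2z$ has density proportional to
\[
\frac{e^z|\sinh(z+v)|}{\cosh(2z+v)}\,\sech^2v.
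\]
The fraction is at most $1$ for $v\ge-z$ and at most $e^{|v|}$ for $v<-z$. It is at least $(1-e^{-2})/2$ for $1\le v\le2$. Since $T$ commutes with reflection, there is a finite $B$ such that
\[
\int|u-2z|\,T(z,\dd u)\le B\qquad\text{for all }z\in\R.
\]

Let $(\xi_n)$ be the Markov chain with kernel $T$ and $\xi_0=z$. The increments of $2^{-n}\xi_n$ have expected absolute value at most $B2^{-n-1}$. Hence $\Xi=\lim_n2^{-n}\xi_n$ exists almost surely, and $\E_z|\Xi-z|\le B$. Define
\[
\chi(x)=\cos(2\pi\log_2|x|)\quad(x\ne0),\qquad\chi(0)=0,\qquad f(z)=\E_z\chi(\Xi).
\]
Shifting the chain by one step doubles $\Xi$, and $\chi(2x)=\chi(x)$. Thus $Tf=f$. The function $f$ is even and bounded by one. It is continuous by Scheff\'e's lemma, because the density of $T(z,\cdot)$ is continuous in $z$. As $z\to+\infty$, the ratio $\Xi/z$ tends to one in probability, so $f(z)-\chi(z)\to0$. Hence $f$ is nonconstant.

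The priors with densities proportional to $(1+\eta f)q$, for $|\eta|<1$, are distinct and have the required posterior median. \qed

\subsection{Proof of Proposition~\ref{prop:huber}}

The construction uses the cosine modulation of~\cite{bdlp}. The function $F(v)=h_t(v)e^{-v^2}$ is odd and continuous. Its second distributional derivative is an integrable function plus $e^{-t^2}(\delta_{-t}-\delta_t)$. Two integrations by parts and the Riemann--Lebesgue lemma give
\[
\int F(v)\sin(\omega v)\,\dd v=\omega^{-2}\bigl(2e^{-t^2}\sin(t\omega)+o(1)\bigr)\qquad(\omega\to\infty).
\]
The left side is continuous and changes sign, so it vanishes at some $\omega>0$.

Consider the two priors with densities proportional to $(1\pm\cos\omega x)e^{-x^2/2}$. Given $Y=y$, the variable $v=X-y/2$ has density proportional to $(1\pm\cos(\omega v+\omega y/2))e^{-v^2}$. The posterior expectation of $h_t(v)$ is therefore a multiple of
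\[
\sin(\omega y/2)\int F(v)\sin(\omega v)\,\dd v=0.
\]
The posterior Huber risk is strictly convex, because the posterior density is positive almost everywhere. Its unique minimizer is thus $y/2$ for both priors. If $C$ selects one of the two priors at random, this same decoder is optimal with and without $C$, while the law of $X$ depends on $C$. \qed

\end{document}
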